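# Never to Ask Again: A Depth Threshold for Permanent Collapse in Learning to Ask

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to Ask (LtA) combines a standard predictor, an enriched predictor that reads expert feedback, and a selector that chooses between them. Joint training can collapse: the selector abandons the slower predictor, which then almost stops learning. We ask whether training for longer repairs this, and find a sharp threshold in the depth of the selector. During a collapse, the training that the abandoned predictor receives by time $t$ is of order $\log t$ at depth one and $\log\log t$ at depth two. From depth three on, it is bounded. This holds for ReLU selectors with biases and skip connections, for general predictors, and for stochastic gradient descent with any constant learning rate. For a single instance, we give a necessary and sufficient condition for recovery. On a realisable task with $m\ge12$ expert answers and a neutral start, the first question comes after exponential time at depth one, after doubly exponential time at depth two, and never at depth three. A heavy-tailed gate reduces this time to $O(m\log m)$ at every depth.

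## 1 Introduction

Machine Learning models increasingly work alongside people who know things that the model cannot see. In triage, for example, a model reads vital signs while a physician hears the patient's history. Learning to Defer [12] lets the model hand a case to the physician. Learning to Ask (LtA), introduced by Pugnana et al. [14], lets it request her feedback and pass that feedback to an enriched predictor.

Pugnana et al. propose a realisable-consistent loss for training both predictors and the selector together. Their appendix also reports that they pretrain the predictors separately, because this prevents training from collapsing onto one of them.

The cause of such a collapse is simple. Rich feedback takes time to learn from, so the enriched predictor starts out worse. The selector lowers its weight, and this weight also multiplies its gradient. However, the weight never reaches zero, so one might expect the enriched predictor to catch up eventually. **If a selector has learned not to ask, will it ever ask again?**

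**Our contributions.** First, we give a realisable task on which a three-layer selector never asks, although the loss has no stationary point (Section 3). Then, we characterise recovery exactly for a single instance (Theorem 1). Our main result is that three is the critical depth for general ReLU selectors trained by stochastic gradient descent (Theorem 2 and Corollary 1). Lastly, we give a gate that keeps both predictors training at every depth (Theorem 3), and derive consequences for feedback, pretraining and the defer cost (Section 5). Proofs are in Appendix A.

## 2 Background

Let $P$ be a finitely supported distribution over instances $x$, feedback $h$ and labels $y$, such as a training set. Instance $x$ has probability $p_x\ge p_{\min}>0$. The standard predictor $f$, the enriched predictor $g$ and the selector have separate parameters $u$, $v$ and $w$.

The predictors have per-example losses in $[0,1]$, such as the MAE loss of [14]. We write $F_x(u)$ and $G_x(v)$ for their means given $x$. The selector computes a score $s_x(w)$ and asks when the score is positive. With defer cost $\delta\in[0,1]$, the joint objective is

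$$\mathcal L=\sum_x p_x\big[(1-\pi_x)F_x+\pi_x(G_x+\delta)\big],\qquad \pi_x=\phi(s_x).$$

The *gate* $\phi$ increases from $0$ to $1$ and satisfies $\phi(s)+\phi(-s)=1$, as required in [14, Theorem 2]. We assume that $\phi'$ is positive and locally Lipschitz. The default gate is the sigmoid $\sigma$, which is the $\tanh$ gate of [14] after rescaling the score.

Let $\Delta_x=G_x+\delta-F_x$ be the disadvantage of asking. *Gradient flow* is

$$\dot u=-\sum_xp_x(1-\pi_x)\nabla F_x,\qquad \dot v=-\sum_xp_x\pi_x\nabla G_x,\qquad \dot w=-\sum_xp_x\phi'(s_x)\Delta_x\nabla s_x. \tag{1}$$

*Stochastic gradient descent* (SGD) uses i.i.d. minibatches of any size and a constant learning rate $\eta$. Step $n$ occurs at time $t=\eta n$.

We measure the training that $g$ has received by its **exposure**

$$\tau(t)=\int_0^t\sum_xp_x\pi_x\,dt'.$$

Under SGD, each step adds $\eta$ times the minibatch average of $\pi_x$.

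At nonsmooth points, gradients are Clarke subgradients, chosen by a fixed measurable rule under SGD. We assume that each per-example loss and each score is a locally Lipschitz function $\varphi$ obeying the *chain rule*: along every absolutely continuous curve $z$, at almost every time, $(\varphi\circ z)'=\langle\xi,z'\rangle$ for all $\xi\in\partial\varphi(z)$. This holds for $C^1$ functions and for locally Lipschitz functions definable in an o-minimal structure [7, Theorem 5.8]. The latter include the semialgebraic ones and networks built from ReLU and softmax. Along (1) we then have $\dot{\mathcal L}=-|\dot u|^2-|\dot v|^2-|\dot w|^2$.

**Further related work.** Regol et al. [15] and Liu et al. [10] prove Bayes consistency for gated hinge losses. Like the guarantee in [14], these results concern near-minimisers of the loss and do not say whether training finds one. In mixtures of experts, Xu et al. [18] study collapse and recovery with router logits and expert outputs as free parameters. Y. Li et al. [19] derive winner-take-all behaviour in an idealised model of load-driven learning. To our knowledge, a threshold in the depth of the router has not been identified.

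**Other analyses of training dynamics.** The closest result is due to Lyu and Li [11]. They show that a fixed exponential-tailed loss on a $k$-homogeneous network decays like $1/(t\log^{2-2/k}t)$. Integrating this rate suggests our three regimes. Their theorem does not apply here, because the weights $\Delta_x$ move as the predictors learn.

Our proof allows arbitrary movement of these weights above a positive level. It borrows the view of late-stage SGD as a perturbed margin flow from Schechtman and Schreuder [16], and a Sard argument from Bolte and Pauwels [4]. Our treatment of biases is related to that of Cai et al. [5]. Finite-time blow-up above degree two also appears in Kumar and Haupt [8].

Slow escape from a saturated softmax is well known for policy gradient [9, 13], and our depth-one bounds are an instance of it. There, tabular training from a fully supported initial state distribution still converges to the optimum [1].

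## 3 On the Permanence of Collapse

Consider a single instance and $\delta=0$. The expert gives one of $m$ equally likely answers, where $4$ divides $m$. The answer $h$ determines the label $y_h\in\{\pm1\}$, and three quarters of the answers give $+1$. The best error is $1/4$ without asking and $0$ with asking.

Give $f$ one logit and $g$ one logit per answer. Their MAE losses are

$$F(u)=\tfrac14+\tfrac12\sigma(-u),\qquad G(v)=\frac1m\sum_{h=1}^m\sigma(-y_hv_h).$$

The selector is a diagonal linear network of depth $k$ (cf. [17]), with score $s=a_1\cdots a_k-b_1\cdots b_k$. We start from $u=0$, $v=0$ and $a_i=b_i=1$. Thus both predictors are uninformed and each has weight $1/2$. Let $T$ be the first time at which the selector asks, when all three models follow (1).

**Proposition 1.** *With the sigmoid gate and $m\ge12$,*

$$T=\begin{cases}3^{\,m+O(\log m)}&k=1,\\ \exp\big(3^{\,m+O(\log m)}\big)&k=2,\\ \infty&k\ge3.\end{cases}$$

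For $k\ge3$ the system has error $1/4$ at all positive times. No local minimum is responsible, since $\partial\mathcal L/\partial v_h$ never vanishes. The enriched predictor improves forever, but its total exposure is too small for its surrogate loss to reach that of $f$.

## 4 When Joint Training Recovers

We first solve the single-instance problem for arbitrary smooth architectures. Suppose that $f$ is frozen with loss $F$, and that $G$ and $s$ have locally Lipschitz gradients. Two numbers decide the outcome, and neither requires running joint training.

Let $\bar G(\tau)$ be the loss of $g$ after gradient flow on $G$ alone for time $\tau$. The **debt** of $g$ is the area by which this learning curve loses to $f$:

$$B=\int_0^\infty\big(\bar G(\tau)+\delta-F\big)_+\,d\tau.$$

Let $z(r)$, for $r\in(r_-,r_+)$, be the maximal solution of $z'=-\nabla s(z)$ with $z(0)=w(0)$. Put

$$\Pi(r)=\int_0^r\frac{\phi(s(z(r')))}{\phi'(s(z(r')))}\,dr'.$$

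The **patience** of the selector is $\Pi^*=\lim_{r\uparrow r_+}\Pi(r)\in(0,\infty]$.

**Theorem 1.** *Assume that asking is harmful at first and useful once $g$ is trained: $\bar G(\infty)+\delta<F<\bar G(0)+\delta$. Under gradient flow:*

*(a) If $B\ge\Pi^*$, then $\Delta>0$ at all times and $\pi$ decreases to $0$.*

*(b) If $B<\Pi^*$, then $G\to\bar G(\infty)$. Moreover $\pi\to1$, provided that $s(z(r))\to\infty$ as $r\downarrow r_-$.*

*(c) If $s$ is positively homogeneous of degree $k\ge1$ and $s(w(0))<0$, then $\Pi^*$ is finite if and only if*

$$\int_1^\infty\frac{\phi(-q)}{\phi'(-q)}\,q^{2/k-2}\,dq<\infty.$$

*For the sigmoid this means $k>2$, and then $\Pi^*\le\dfrac{2|w(0)|^2}{k(k-2)\,|s(w(0))|}$.*

We now allow many instances, parameters shared across instances, nonsmooth networks and SGD. We say that the selector has **depth $k$** if $s_x(w)=-Q_x(w,1)$, where:

- each $Q_x(w,\omega)$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $k$ in $(w,\omega)$;
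- the *margin* $\Gamma(w)=\min_xQ_x(w,0)/|w|^k$ is positive for some $w$.

A ReLU network with $k$ weight layers satisfies the first condition, with or without biases and skip connections. Indeed, one multiplies each bias and each skip by the power of $\omega$ that equalises degrees. The second condition holds, for example, whenever the first layer has a bias. A selector with large norm and positive margin confidently declines to ask on every instance.

**Theorem 2.** *Let the selector have depth $k$ and the sigmoid gate. Train by gradient flow, or by SGD with any fixed $\eta>0$.*

*(a) For every initialisation there is $c>0$ such that, on every run and for all large $t$, $\tau(t)\ge c\log t$ if $k=1$, and $\tau(t)\ge c\log\log t$ if $k=2$.*

*(b) Fix $\gamma,\mu,\varepsilon>0$, and let $T_\mu=\inf\{t:\min_x\Delta_x<\mu\}$. There are $C$ and $\rho_*$ with the following property. If $\Gamma(w(0))\ge\gamma$ and $\rho_0=|w(0)|\ge\rho_*$, then with probability at least $1-\varepsilon$, for all $t\le T_\mu$, the selector asks on no instance and*

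$$\tau(t)\le\begin{cases}C\,(\rho_0+\log(2+t))&k=1,\\ C\log\log(16+t)&k=2,\\ C\rho_0^{\,2-k}&k\ge3.\end{cases}$$

*For gradient flow the conclusion holds on every trajectory.*

The mechanism is as follows. While the norm of the selector grows from $\rho$ by a constant factor, $g$ receives exposure of order $\rho^{2-k}$. These contributions have a finite sum exactly when $k>2$.

**Corollary 1.** *In Theorem 2, let $k\ge3$. Fix $\gamma,\mu,\varepsilon>0$ and initial predictors $u_0,v_0$ with $\Delta_x\ge3\mu$ for all $x$. Assume one of the following:*

*(i) $f$ is frozen;*

*(ii) training is by gradient flow, and $f$ starts nearly optimal: $\sum_xp_x(F_x(u_0)-\inf F_x)<\mu p_{\min}$.*

*If $\Gamma(w(0))\ge\gamma$ and $|w(0)|$ is large enough, then with probability at least $1-\varepsilon$ the selector never asks and $|v(t)-v_0|\le\varepsilon$ for all $t$.*

The enriched predictor therefore stays next to its initialisation, however informative the feedback is. Lowering the threshold at test time to fill a query budget only sends instances to this untrained model.

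The corollary fails for $k\le2$. Suppose that the $G_x$ are $C^1$ and have a common strict descent direction $e$ at $v_0$. On a small ball around $v_0$, (1) gives $\langle\dot v,e\rangle\ge c\dot\tau$. By Theorem 2(a), every trajectory leaves this ball.

### 4.1 How to Keep Both Predictors Training

Bounding the gate away from zero would prevent collapse, but it would violate the conditions of [14, Theorem 2]. Theorem 1(c) suggests changing only its tail, in the spirit of the escort transform of Mei et al. [13]. Define

$$\phi_{\log}(s)=\frac1{2+2\log(1-s)}\quad(s\le0),\qquad \phi_{\log}(s)=1-\phi_{\log}(-s)\quad(s>0).$$

**Theorem 3.** *The function $\phi_{\log}$ is a gate. With it, for every depth and every initialisation, there is $c>0$ such that gradient flow satisfies*

$$\min\{\pi_x(t),1-\pi_x(t)\}\ge c/\log(2+t)\quad\text{for all $x$ and $t$}.$$

*The same holds for SGD with clipped selector updates. On the task of Section 3, $T=O(m\log m)$ for every fixed $k$.*

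## 5 Consequences for Joint Training

We report no experiments. The theorems answer three design questions in the single-instance setting.

**Q1: Can a larger set of answers hurt?** Yes. In Section 3, the feedback is equally informative for every $m$. Yet the debt against the optimal standard predictor is $\frac m2\log3$ (Appendix A.2), while the patience does not depend on $m$.

**Q2: How much pretraining is needed?** With a deep selector, pretraining must almost close the gap between the predictors. In Section 3, freeze $f$ and suppose that pretraining leaves $G-F=\epsilon>0$. Since $|\nabla G|^2\le1/(16m)$, the remaining debt is at least $8m\epsilon^2$. For $k\ge3$ the patience is at most $2$. A gap of $1/(2\sqrt m)$ therefore already makes collapse permanent.

**Q3: What does the defer cost do?** Raising $\delta$ raises the debt and leaves the patience unchanged. This is consistent with the observation in [14] that a defer cost slightly degrades joint training.

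## 6 Conclusions

Under a sigmoid gate, a selector of depth at most two always gives the enriched predictor unbounded training, although very slowly. From depth three on, it can cut that training off for good, even on realisable tasks. A heavier tail removes this obstruction within the family of gates of [14].

**Limitations and future work.** With many instances, unbounded total exposure does not imply convergence to the Bayes rule, and we do not claim it. Theorem 2(b) starts from a confident selector. We prove collapse from a neutral start only for the example, whose numerical constants depend on our normalisation. Adaptive optimisers, weight decay, normalisation layers and backbones shared between the three models are not covered.

## A Proofs

### A.1 A conservation law

**Lemma 1.** *Consider gradient flow on a single instance, with locally Lipschitz gradients. Then $G=\bar G(\tau(t))$. If $f$ is trained, then $F=\bar F(t-\tau(t))$, where $\bar F$ is its learning curve when trained alone. Moreover, $w(t)=z(r(t))$ for some $r(t)\in(r_-,r_+)$, and*

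$$\Pi(r(t))=A(\tau(t)),\qquad A(\tau):=\int_0^\tau\Delta\,d\tau', \tag{2}$$

*where $\Delta$ is viewed as a function of exposure.*

*Proof.* Since $0\le\mathcal L\le2$, the squared speed has integral at most $2$. Hence the flow exists for all time.

The equations for $v$ and $u$ are the flows of $G$ and $F$, run at speeds $\pi$ and $1-\pi$. This gives the first two claims.

Let $r(t)=\int_0^t\phi'(s)\Delta\,dt'$. Both $w(t)$ and $z(r(t))$ solve $\dot w=-\dot r\,\nabla s(w)$, so they agree while $r(t)\in(r_-,r_+)$. A finite endpoint cannot be reached in finite time, because $z$ is unbounded near it. Finally,

$$\frac d{dt}\Pi(r)=\frac{\phi(s)}{\phi'(s)}\,\phi'(s)\Delta=\Delta\,\dot\tau.\qquad∎$$

### A.2 Full derivation for the example

**Learning curves.** Let $\zeta(\theta)$ solve $\zeta'=\sigma'(\zeta)$ with $\zeta(0)=0$, so that $2\zeta+2\sinh\zeta=\theta$. Put $\psi(\theta)=\sigma(-\zeta(\theta))$. Then

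$$\bar G(\tau)=\psi(\tau/m),\qquad \bar F(\tau)=\tfrac14+\tfrac12\psi(\tau/2).$$

Since $\psi'=-\sigma'(\zeta)^2$, the function $\psi$ is decreasing and convex, and $\psi(\theta)\ge\frac12-\frac\theta{16}$. Changing variables and using $e^\zeta-1\le\theta$ gives

$$\Psi(\theta):=\int_0^\theta\psi=\zeta+1-e^{-\zeta}\le1+\log(1+\theta).$$

We have $\bar G=1/4$ when $\zeta=\log3$, that is, at $\tau_c=m(2\log3+8/3)<5m$.

**Upper bound on $A$.** As $F\ge1/4$,

$$A(\tau)\le A_+(\tau):=m\Psi(\tau/m)-\tau/4\le A_+(\tau_c)=\tfrac m2\log3=:B_m.$$

Also $A_+(16m)\le m(\log17-3)<0$. The score $s(z(r))$ is strictly decreasing and vanishes at $r=0$, so by (2) the score and $A$ have opposite signs. Hence, **for any gate, the selector asks before $\tau$ exceeds $16m$.**

**Lower bound on $A$.** We have $\Delta(0)=0$ and $\dot\Delta(0)=\frac12(\frac1{64}-\frac1{16m})>0$, so $s<0$ just after time $0$. Until $s$ returns to $0$, we have $\pi\le1/2$ and thus $t-\tau\ge\tau$. During this period $F\le\bar F(\tau)$, and

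$$A(\tau)\ge A_-(\tau):=A_+(\tau)-\Psi(\tau/2).$$

The lower bound on $\psi$ gives

$$\frac{A_-(\tau)}\tau\ge\frac14-\frac\tau{32m}-\frac12\int_0^1\psi(\lambda\tau/2)\,d\lambda.$$

The right side is concave and vanishes at $0$. At $\tau=5m$, for $m\ge12$, it is at least

$$\frac3{32}-\frac{1+\log(1+5m/2)}{5m}\ge\frac3{32}-\frac{1+\log31}{60}>0.$$

So $A_->0$ on $(0,5m]$, and the score cannot return to $0$ while $\tau\le5m$. Furthermore, for $m\ge12$,

$$A_-(\tau_c)\ge B_m-1-\log(1+5m/2)\ge6\log3-1-\log31>2. \tag{3}$$

**The selector.** Along $z$, symmetry gives $a_i=a$ and $b_i=b$, with $a'=-a^{k-1}$ and $b'=b^{k-1}$. For the sigmoid, $\phi/\phi'=1+e^s$.

If $k\ge3$, then $b$ blows up at $r_+=1/(k-2)$, so $\Pi^*\le2$. By (2) and (3), $\tau$ never reaches $\tau_c$. Hence $s<0$ for all $t>0$.

If $k\le2$, write $q(r)=-s(z(r))$. Then $q(r)=2r$ for $k=1$, and $q(r)=2\sinh2r$ for $k=2$. In both cases $r\le\Pi(r)\le r+\frac12$ for $r\ge0$.

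By (2), $r\le B_m$ at all times. By (3) and $|\Delta|\le1$, we have $r\ge B_m-C\log m$ while $\tau\in[\tau_c-1,\tau_c]$, with $C$ absolute. Since $dt/d\tau=1+e^{q(r)}$,

$$e^{q(B_m-C\log m)}\le T\le16m\,\big(1+e^{q(B_m)}\big).$$

Substituting $e^{2B_m}=3^m$ proves Proposition 1. ∎

### A.3 Proof of Theorem 1

Here $A(\tau)=\int_0^\tau(\bar G+\delta-F)$. It increases to its maximum $B$ at the first zero $\tau_c$ of the integrand, and it tends to $-\infty$.

**(a)** By (2), $A(\tau(t))<\Pi^*\le B$, so $\tau(t)<\tau_c$ for all $t$. Thus $\Delta>0$, and $\pi$ is nonincreasing. Since $\int_0^\infty\pi\,dt\le\tau_c$, its limit is $0$.

**(b)** By (2), $r(t)\le\Pi^{-1}(B)<r_+$. So $\pi$ is bounded away from $0$, which gives $\tau\to\infty$ and $G\to\bar G(\infty)$. Then $\Pi(r(t))\to-\infty$, so $r(t)\to r_-$. The stated proviso gives $\pi\to1$.

**(c)** For $r\ge0$, let $q=-s(z(r))>0$ and $N=|z(r)|^2$. Euler's identity, Cauchy–Schwarz and homogeneity give

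$$N'=2kq,\qquad k^2q^2/N\le q'=|\nabla s|^2\le CN^{k-1}.$$

It follows that $q/N^{k/2}$ is nondecreasing. It is also bounded above, by homogeneity. Hence $N\asymp q^{2/k}$ and $q'\asymp q^{2-2/k}$.

Next, $q\to\infty$ as $r\uparrow r_+$. If $r_+=\infty$, this is because $q'$ is bounded away from $0$. Otherwise it is because $N\to\infty$. Therefore

$$\Pi^*=\int_{q(0)}^\infty\frac{\phi(-q)}{\phi'(-q)}\,\frac{dq}{q'},$$

which proves the criterion.

For the sigmoid, $\phi(-q)/\phi'(-q)\in[1,2]$. The criterion becomes $k>2$, and $\Pi^*\le2r_+$. Finally, $(N/q)'=2k-Nq'/q^2\le-k(k-2)$. As $N/q$ stays positive, $r_+\le N(0)/(k(k-2)q(0))$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Homogeneity of $Q_x$ gives $|s_x|\le C(1+|w|)^k$, and it bounds the subgradients of $s_x$ by $C(1+|w|)^{k-1}$. Per-example disadvantages are at most $2$ in absolute value, and $\sigma'\le\sigma$. So, for both algorithms, an increment $d\tau$ of exposure moves $w$ by at most $2C(1+|w|)^{k-1}d\tau$.

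Consequently $1+|w|\le C_1(1+\tau)$ if $k=1$, and $1+|w|\le C_1e^{C_1\tau}$ if $k=2$. Since $\sigma(s)\ge\frac12e^{-|s|}$ and $\tau$ is increasing,

$$\tau(t)\ge\tfrac t2\,e^{-C_2(1+\tau(t))}\quad(k=1),\qquad \tau(t)\ge\tfrac t2\exp\big(-C_2e^{C_2\tau(t)}\big)\quad(k=2).$$

Taking logarithms once or twice, respectively, proves (a).

**Part (b): the limiting dynamics.** Let $J_x(z,\omega)$ be the set of $z$-components of the Clarke subgradients of $Q_x$ at $(z,\omega)$. A partial subdifferential is contained in the projection of the full one [6, Proposition 2.3.16]. With homogeneity, this gives, for every $\rho>0$,

$$-\partial s_x(w)\subseteq J_x(w,1)=\rho^{k-1}J_x(w/\rho,1/\rho). \tag{4}$$

Define

$$q(z)=\min_xQ_x(z,0),\qquad D(z)=\operatorname{conv}\bigcup_{x:\,Q_x(z,0)=q(z)}J_x(z,0).$$

The maps $J_x$ and $D$ are locally bounded, with convex values and closed semialgebraic graphs. We use two identities:

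$$\langle\xi,z\rangle=kq(z),\qquad (q\circ z)'=\langle\xi,z'\rangle\qquad\text{for all }\xi\in D(z). \tag{5}$$

The first is Euler's identity, which survives limits and convex combinations of gradients. The second holds almost everywhere along any absolutely continuous curve. To see this, apply the chain rule to each $Q_x$ along $(z(r),0)$. Wherever these functions and their minimum are all differentiable, each function attaining the minimum has the same derivative as the minimum.

Call a path $z:[0,R]\to\{\frac12\le|z|\le2\}$ an *$\epsilon$-solution* if there is a measurable $d$ such that:

- $(z(r),d(r))$ is within $\epsilon$ of the graph of $D$ for almost every $r$;
- $|z(r)-z(0)-\int_0^rd|\le\epsilon$ for every $r$.

**Lemma 2.** *For all but finitely many $\gamma>0$, and for every $r_0>0$, there are $\epsilon_0>0$ and $\kappa>1$ with the following property. Every $\epsilon_0$-solution with $R\in[r_0,2r_0]$, $|z(0)|=1$ and $\Gamma(z(0))\ge\gamma$ satisfies $\Gamma(z(R))\ge\gamma$ and $|z(R)|\ge\kappa$.*

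*Proof.* Call $z\ne0$ *critical* if $D(z)$ contains a multiple of $z$. By (5), that multiple is $kq(z)z/|z|^2$. Again by (5), $\Gamma=q/|z|^k$ is constant along every $C^1$ curve of critical points. The critical set is semialgebraic, hence a finite union of connected smooth manifolds [3, Proposition 2.9.10]. So $\Gamma$ takes finitely many values on it. Let $\gamma$ be none of them.

Suppose the claim fails. Take counterexamples $z_n$ with $\epsilon_0=1/n$ and $\kappa=1+1/n$, and extend their bounded drifts $d_n$ by zero to $[0,2r_0]$. Along a subsequence, $R_n\to R$, the $d_n$ converge weakly in $L^2$, and $z_n(0)+\int_0^rd_n$ converges uniformly to a Lipschitz curve $z$.

We use the convergence theorem [2, Theorem 1.4.1]. For an upper semicontinuous map with compact convex values, if pairs $(z_n,d_n)$ approach its graph, with $z_n$ converging almost everywhere and $d_n$ weakly, then the limit lies in the graph almost everywhere. Hence $z'\in D(z)$ almost everywhere on $[0,R]$. Taking $\xi=z'$ in (5),

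$$(|z|^2)'=2kq(z),\qquad (\Gamma\circ z)'=|z|^{-k}\Big(|z'|^2-\frac{\langle z',z\rangle^2}{|z|^2}\Big)\ge0.$$

So $\Gamma\ge\gamma$ along $z$, and $|z(R)|>1$. If $\Gamma(z(R))=\gamma$, then $z'$ is parallel to $z$ almost everywhere, which makes $\gamma$ a critical value. Thus $\Gamma(z(R))>\gamma$. Since $z_n(R_n)\to z(R)$, the $z_n$ are not counterexamples for large $n$. ∎

**Part (b): one stage of training.** By decreasing $\gamma$ and $\mu$, we may assume that Lemma 2 applies and that $\mu\le1$. Let $M$ bound all subgradients of the $Q_x$ on the ball of radius $3$, and set $K=2M/(\mu p_{\min})$. Choose $r_0>0$ with

$$2Kr_0\le\min\{1/2,\ \gamma/(4M)\},$$

and take $\epsilon_0$ and $\kappa$ from Lemma 2.

We treat SGD, stopped at $T_\mu$. Suppose that a stage begins with $\Gamma(w)\ge\gamma$ and with $\rho=|w|$ large. Keep $\rho$ fixed during the stage, and put

$$z=w/\rho,\qquad \Lambda=\sum_xp_x\Delta_x\sigma'(s_x),\qquad \lambda_x=p_x\Delta_x\sigma'(s_x)/\Lambda.$$

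By (4), step $n$ of the stage has the form

$$z_{n+1}=z_n+\alpha_n(d_n+\nu_n),\qquad \alpha_n=\eta\rho^{k-2}\Lambda,\qquad d_n\in\sum_x\lambda_xJ_x(z_n,1/\rho).$$

Here $\alpha_n$ and $d_n$ are determined by the past, and $\nu_n$ has conditional mean zero. End the stage as soon as $\sum_n\alpha_n\ge r_0$.

*Step 1: the scores stay negative.* Before $T_\mu$ we have $\sigma'(s_x)\le\Lambda/(\mu p_{\min})$. Hence $|d_n+\nu_n|\le K$ whenever $|z_n|\le2$. Suppose that $|z_n-z_0|\le2Kr_0$ and $\rho\ge\max\{1,4M/\gamma\}$. Then $Q_x(z_n,1/\rho)\ge\gamma/2$, so

$$s_x\le-\gamma\rho^k/2,\qquad \alpha_n\le\bar\alpha(\rho):=2\eta\rho^{k-2}e^{-\gamma\rho^k/2}. \tag{6}$$

For large $\rho$ we have $\bar\alpha\le r_0$. By induction on $n$, throughout the stage, $\sum\alpha_n\le2r_0$, $|z_n-z_0|\le2Kr_0$, and (6) holds.

*Step 2: exposure and duration.* Since $s_x<0$, we have $\pi_x\le2\sigma'(s_x)\le2\Lambda/(\mu p_{\min})$. So the stage contributes exposure at most

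$$\frac{4r_0}{\mu p_{\min}}\,\rho^{2-k}. \tag{7}$$

By (6), a completed stage lasts for time at least $\frac{r_0}2\rho^{2-k}e^{\gamma\rho^k/2}$.

*Step 3: the drift is close to $D$.* For $s\le0$ we have $e^s/4\le\sigma'(s)\le e^s$. Therefore

$$\lambda_x\le\frac8{\mu p_{\min}}\exp\Big(-\rho^k\big[Q_x(z_n,1/\rho)-\min_{x'}Q_{x'}(z_n,1/\rho)\big]\Big).$$

This bound holds for all values $\Delta_x\in[\mu,2]$. Consider any convergent sequence of possible pairs $(z,d)$ with $\rho\to\infty$. Instances that do not attain the minimum at the limit point have vanishing weights. As the $J_x$ have closed graphs, the limit lies in the graph of $D$. By compactness, for large $\rho$ every pair $(z_n,d_n)$ is within $\epsilon_0$ of that graph.

*Step 4: the noise is small.* Stop the martingale $\sum_n\alpha_n\nu_n$ at the end of the stage or at $T_\mu$. Given the past, its second moment is at most $2r_0K^2\bar\alpha(\rho)$. By Doob's inequality, the probability that its norm ever exceeds $\epsilon_0/2$ is at most

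$$8r_0K^2\bar\alpha(\rho)/\epsilon_0^2. \tag{8}$$

Suppose this does not happen and the stage is completed. Hold $(z_n,d_n)$ constant on consecutive intervals of length $\alpha_n$, ending at the last iterate. Once $K\bar\alpha\le\epsilon_0/2$, this path is an $\epsilon_0$-solution. By Lemma 2 and Step 1, the next stage begins with $\Gamma(w)\ge\gamma$ and with norm in $[\kappa\rho,2\rho]$.

**Part (b): summing over stages.** While no stage fails, stage $j$ begins at norm $\rho_j\ge\kappa^j\rho_0$. The function $\bar\alpha$ is eventually decreasing, and $\sum_j\bar\alpha(\kappa^j\rho_0)\to0$ as $\rho_0\to\infty$. By (8), for large $\rho_*$ no stage fails, with probability at least $1-\varepsilon$.

On this event all scores are negative up to $T_\mu$. If $t$ lies in stage $j$, then (7) gives $\tau(t)\le C\sum_{i\le j}\rho_i^{2-k}$. For $k\ge3$ this is $O(\rho_0^{2-k})$.

For $k\le2$ and $j\ge1$, stage $j-1$ was completed by time $t$, so Step 2 gives $\rho_{j-1}^k=O(\log(2+t))$. If $k=1$, the sum is $O(\rho_j)=O(\rho_0+\log(2+t))$. If $k=2$, it is $j+1=O(\log\log(16+t))$. Both bounds also hold for $j=0$.

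For gradient flow, use the time variable $dr=\rho^{k-2}\Lambda\,dt$ and end each stage at $r=r_0$. Then $dz/dr\in\sum_x\lambda_xJ_x(z,1/\rho)$. Steps 1–3 hold with integrals in place of sums. There is no noise, so no stage fails. ∎

### A.5 Proof of Corollary 1

Shrink $\varepsilon$ so that $|G_x(v)-G_x(v_0)|\le\mu/2$ on the ball $|v-v_0|\le\varepsilon$. Let $L$ bound the per-example subgradients of the enriched loss on this ball. Take $\rho_0\ge\rho_*$ with $LC\rho_0^{2-k}<\varepsilon$.

On the event of Theorem 2(b), $v$ moves by at most $L\tau<\varepsilon$ while it is in the ball. It therefore cannot leave the ball up to time $T_\mu$.

Let $T_f$ be the first time at which some $F_x\ge F_x(u_0)+\mu$. If $T_\mu<T_f$, then at time $T_\mu$ every $\Delta_x$ is at least $3\mu-\mu/2-\mu>\mu$, a contradiction. So $T_\mu\ge T_f$, and it remains to show that $T_f=\infty$.

This is immediate in case (i). In case (ii), suppose that $T_f<\infty$. At that time all $\Delta_x\ge0$, and $\mathcal L$ has not increased, so

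$$\sum_xp_xF_x(u(T_f))\le\mathcal L(T_f)\le\mathcal L(0)\le\sum_xp_xF_x(u_0)+2e^{-\gamma\rho_0^k/2}.$$

For large $\rho_0$, the right side is less than $\sum_xp_x\inf F_x+\mu p_{\min}$. Hence $F_x(u(T_f))<\inf F_x+\mu$ for every $x$. This contradicts the definition of $T_f$. ∎

### A.6 Proof of Theorem 3

The symmetry and the limits of $\phi_{\log}$ follow from its definition. Its derivative is

$$\phi_{\log}'(s)=\frac1{2(1+|s|)(1+\log(1+|s|))^2},$$

which is positive and Lipschitz.

Under gradient flow, $\int_0^t|\dot w|^2\le\mathcal L(0)\le2$, so $|w(t)-w(0)|\le\sqrt{2t}$. With clipped updates, $|w(t)-w(0)|=O(t)$. In both cases $|s_x|\le C(1+t)^k$, and therefore

$$\min\{\pi_x,1-\pi_x\}=\phi_{\log}(-|s_x|)\ge c/\log(2+t).$$

In the example, $c$ depends only on $k$, and $\tau(t)\ge ct/\log(2+t)$. By Appendix A.2, the selector asks before $\tau$ exceeds $16m$. Hence $T=O(m\log m)$. ∎
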